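# A Short Proof of the 3/4 Bound for Upper Degree-Constrained Partial Orientations

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a loopless multigraph with a bound on every in-degree and out-degree, the task is to direct a largest set of edges within the bounds. Gabow [3] showed that 3/4 of the optimum of the natural linear program can be attained in polynomial time. His proof uses iterated rounding and a long case analysis of basic solutions. We give a short proof of the same theorem. The linear program is solved once, and its solution is tripled and made integral by a maximum flow. Three rounding rules and a count of the leaves of a forest complete the argument.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph in which each vertex $v$ carries nonnegative integers $\mathrm{in}(v)$ and $\mathrm{out}(v)$. As in [3], parallel edges are allowed and loops are not. Each edge can be directed in two ways, called its *arcs*. A *partial orientation* is a set of arcs containing at most one from each edge. It is *feasible* if, for every $v$, at most $\mathrm{in}(v)$ of its arcs enter $v$ and at most $\mathrm{out}(v)$ leave $v$. The problem is to find a largest feasible partial orientation.

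It helps to regard the arcs as the edges of a bipartite multigraph $B$. Each vertex $v$ gives two *nodes* $v^+$ and $v^-$, called *mates*, with bounds $b(v^+)=\mathrm{out}(v)$ and $b(v^-)=\mathrm{in}(v)$. An arc from $u$ to $v$ joins $u^+$ to $v^-$. For an arc $a$, let $\bar a$ be the other arc of the same edge. For a function $x$ on the arcs, let $|x|$ be its total and $x(\sigma)$ its sum over the arcs at node $\sigma$. The natural relaxation is

$$
\text{(LP)}\qquad
\begin{array}{lll}
\text{maximize} & |x| & \\
\text{subject to} & x(a)+x(\bar a)\le 1 & \text{for every arc } a,\\
& x(\sigma)\le b(\sigma) & \text{for every node } \sigma,\\
& x\ge 0. &
\end{array}
$$

### Previous Work

Frank and Gyárfás [2] showed how to decide in polynomial time whether all the edges can be oriented. Gabow [3] introduced the maximization problem, proved it MAXSNP-hard, and gave a 3/4-approximation relative to (LP). His algorithm repeatedly computes a basic solution and applies one of eight rounding rules, two of which have many subcases. To show that some rule always applies, he counts independent tight constraints against a forest of saturated edges, treating clusters of exceptional trees separately.

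The problem is a special case of 3-set packing, so the local search of Hurkens and Schrijver [4] applies to it. Cygan and Kociumaka [1] showed that this search achieves $3/4-\epsilon$ on these instances, and that bounded-pathwidth local search achieves $4/5-\epsilon$. The latter is the best ratio we know of. Both results build on the analysis of local search for set packing. They are relative to the integral optimum and do not bound the integrality gap. We know of no earlier proof of the 3/4 bound relative to (LP) other than Gabow's.

### Our Results

We give a new proof of Gabow's theorem.

**Theorem 1.1** *Given a loopless multigraph with degree bounds and any rational feasible solution $x$ of (LP), a feasible partial orientation with at least $\frac34|x|$ arcs can be found in polynomial time. Hence the problem has a 3/4-approximation algorithm, and (LP) has integrality gap at most 4/3.*

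The simplification comes from replacing $x$ by an integral approximation of $3x$ before any edge is oriented. After one immediate rule has been exhausted, the two arcs of an edge can carry only four nonzero pairs of values. No comparisons between fractional values remain, and no properties of basic solutions are needed.

Several ingredients have earlier sources. We take from [3] the linear program, the bipartite view, and the method of rounding an arc or a short path while charging the lost weight to the arcs gained. Our rule (a) is a discrete form of Gabow's single-edge rule. Splitting off a pair of edges is a classical operation. So is shifting weight around an even cycle, familiar from the theory of bipartite matching [5]. The only results we use without proof are the polynomial solvability of linear programming and the following fact [5]: a network with integer capacities has an integral maximum flow, computable in polynomial time.

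Section 2 proves Theorem 1.1. Section 3 gives small examples showing its limits.

We write $(u,v)$ for an edge and $uv$, $vu$ for its arcs. When there are parallel edges, the context identifies the one intended.

## 2 The Algorithm

### 2.1 Approach

A *weighting* gives each arc $a$ a nonnegative integer weight $w(a)$, such that

$$
w(a)+w(\bar a)\le 4 \ \text{ for every arc } a,
\qquad
w(\sigma)\le 3b(\sigma) \ \text{ for every node } \sigma .
$$

An arc is *positive* if its weight is positive. An edge has *type* $(i,j)$ if its arcs have weights $i\ge j$. The *slack* of node $\sigma$ is $3b(\sigma)-w(\sigma)$, and $\sigma$ is *full* if its slack is 0. Note that a node meeting a positive arc has bound at least 1.

**Lemma 2.1** *From a rational feasible solution $x$ of (LP), a weighting with $|w|\ge 3|x|$ can be computed in polynomial time.*

**Proof:** Start with $w_0=\lfloor 3x\rfloor$. Consider the usual flow network for matchings in $B$. Give node $\sigma$ capacity $3b(\sigma)-w_0(\sigma)$. Give arc $a$ capacity 1 if $3x(a)$ is fractional, and 0 otherwise. Then $3x-w_0$ is a feasible flow.

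Add an integral maximum flow to $w_0$ to get $w$. We have $|w|\ge 3|x|$, the node constraints hold, and $w\le\lceil 3x\rceil$. Finally,
$$w(a)+w(\bar a)<3x(a)+3x(\bar a)+2\le 5. \qquad\square$$

It now suffices to orient one edge for every four units of weight.

Let $R$ be a nonempty feasible partial orientation. Its *residual instance* is formed by deleting the edges of $R$ and lowering each $b(\sigma)$ by the number of arcs of $R$ at $\sigma$. The union of $R$ with any feasible solution of the residual instance is feasible for the original one.

We use two operations on a weighting $w$.

- A *reduction* consists of such a set $R$ and a weighting $w'$ of its residual instance. Its *cost* is $|w|-|w'|$, and it is *cheap* if the cost is at most $4|R|$. Successive reductions combine into one, and their costs add.
- A *shift* replaces $w$ by a weighting of the same instance that has at least the same total weight and fewer arcs of weight 1.

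Sections 2.2 and 2.3 show that whenever $w\ne0$, a cheap reduction or a shift can be found in polynomial time. Granting this, we prove the theorem.

**Proof of Theorem 1.1:** Compute $w$ by Lemma 2.1, and perform cheap reductions and shifts until no weight remains. Output the set $F$ of all arcs chosen by the reductions. It is feasible. Weight is lost only in reductions, at most four units per arc of $F$, so $4|F|\ge 3|x|$. There are at most $|E|$ reductions, and at most $2|E|$ shifts occur in a row. Thus the time is polynomial. The remaining assertions follow by taking $x$ optimal. $\square$

*Remark.* As in [3], edge multiplicities may be given in binary. For an edge of multiplicity $k$, use a single pair of variables with $x(a)+x(\bar a)\le k$. Orient $\lfloor x(a)\rfloor$ copies as $a$ and $\lfloor x(\bar a)\rfloor$ copies as $\bar a$, and lower the bounds accordingly. The two fractional parts sum to at most the number of unused copies. Put them on one copy if their sum lies in $(0,1]$, and on two separate copies if it exceeds 1. Discard the other copies. This loses no value and leaves an instance of polynomial size.

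### 2.2 Rounding Rules

To *trim* a node $\sigma$ is to lower the weights of its arcs, one unit at a time, until $w(\sigma)\le 3b(\sigma)$.

Suppose $R$ consists of positive arcs from distinct edges, no two sharing a node. Then $R$ is feasible. To *round* $R$ is to pass to its residual instance, keep the weights of the surviving edges, and trim the nodes of $R$. This is a reduction. Its cost is the weight of the deleted edges plus the amount trimmed. If a node $\sigma$ of $R$ had slack $\ell$, and the deleted edges contributed $d$ to $w(\sigma)$, then the amount trimmed at $\sigma$ is at most

$$\max\{0,\;3-\ell-d\}. \tag{1}$$

**Lemma 2.2** *A cheap reduction can be found in polynomial time in each of these situations.*

*(a) Some arc $a$ has $w(a)\ge w(\bar a)+2$.*

*(b) Edges $(u,v)$ and $(v,z)$ have type $(2,1)$, with $w(uv)=w(vz)=2$. Here $u=z$ is allowed.*

*(c) All weights are at most 2, and some edge $e$ has type $(2,2)$.*

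**Proof:** (a) Round $a$. If $w(a)\ge3$, nothing is trimmed and the cost is at most 4. Otherwise the edge has type $(2,0)$, and by (1) the cost is at most $2+1+1=4$.

(b) Round $\{uv,vz\}$. The deleted edges have total weight 6. They contribute 3 at each of $v^+$ and $v^-$, so nothing is trimmed there. At most one unit is trimmed at each of $u^+$ and $z^-$. The cost is at most 8.

(c) We show by induction on $|E|$ that there is a cheap reduction *that orients $e$*. Let $e=(s,t)$, and use the first of the following cases that applies.

*Case 1. Another edge $e'$ joining $s$ and $t$ has a positive arc.*

By symmetry let this arc be $ts$, with weight $f\ge1$, and let its reverse have weight $r$. Round the arc $st$ of $e$ together with the arc $ts$ of $e'$. The deleted edges contribute $2+f\ge3$ at each of $t^+,s^-$, and $2+r$ at each of $s^+,t^-$. By (1), the cost is at most
$$4+f+r+2\max\{0,1-r\}\le 8 .$$

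*Case 2. Another edge $e'$ at $s$ or $t$ has two positive arcs.*

By symmetry let $e'=(t,z)$. Since Case 1 fails, $z\neq s$. Put $f=w(tz)$ and $r=w(zt)$, both in $\{1,2\}$. Form a smaller instance by splitting off: replace $e$ and $e'$ with a new edge $e^*=(s,z)$ of type $(2,2)$, and lower $b(t^+)$ and $b(t^-)$ by 1.

The weights at $s^+$ and $s^-$ are unchanged. Each of $t^+$ and $t^-$ loses weight at least 3, so its constraint still holds. Node $z^-$ gains $2-f$ and node $z^+$ gains $2-r$. Trim these two nodes without touching $e^*$. This is possible because both have bound at least 1. The result is a weighting with all weights at most 2, and the weight lost is at most
$$(f+r)+(2-f)+(2-r)=4 .$$

By induction the smaller instance has a cheap reduction $(R^*,w')$ that orients $e^*$. Obtain $R$ from $R^*$ by replacing the arc of $e^*$ with the two-arc path through $t$ in the same direction. Compared with $R^*$, the set $R$ uses one more arc at each of $t^+$ and $t^-$, and the same number at every other node. So $R$ is feasible for the original instance and leaves the same residual instance as $R^*$. The reduction $(R,w')$ orients $e$ and costs at most $4+4|R^*|=4|R|$.

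*Case 3. Neither case above applies.*

Now every positive arc that touches $s$ or $t$ and does not belong to $e$ has two properties: its reverse has weight 0, and its other endpoint lies outside $\{s,t\}$. Call one of the four nodes $s^\pm,t^\pm$ *busy* if it meets such an arc. Let $p$ be the number of busy nodes among $s^-,t^+$. Exchanging $s$ and $t$ if necessary, we may assume that at most $p$ of $s^+,t^-$ are busy.

First round the arc $st$ of $e$. At each of $s^+,t^-$ we trim at most one unit if the node is busy, and nothing otherwise. So this costs at most $4+p$. Afterwards $s^-$ and $t^+$ have slack at least 2, because the arc $ts$ is gone. Their other positive arcs are untouched, since none of them meets $s^+$ or $t^-$.

Next, if $s^-$ is busy, round a positive arc $us$, of weight $f$ say. The deleted edge has weight $f$. By (1), nothing is trimmed at $s^-$ and at most $3-f$ is trimmed at $u^+$. So this costs at most 3. As $u\ne t$, it changes nothing at $t^+$. If $t^+$ is busy, we likewise round a positive arc leaving $t$, at cost at most 3.

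Altogether we have chosen $1+p$ arcs, at cost at most $4+p+3p=4(1+p)$.

This completes the induction. Only Case 2 recurses, and it makes one call on an instance with fewer edges, so the time is polynomial. $\square$

### 2.3 Completeness

**Lemma 2.3** *If $w\neq0$ and none of the rules (a)–(c) applies, a shift can be found in polynomial time.*

**Proof:** Since (a) fails, all weights are at most 2 and no edge has type $(2,0)$. Since (c) also fails, every edge of positive weight has type $(1,0)$, $(1,1)$ or $(2,1)$. Our shifts only change weights from 1 to 0 or 2. So they preserve $w(a)+w(\bar a)\le4$, and only the node constraints need checking.

Call a node *heavy* if it meets an arc of weight 2, and *light* if it meets a positive arc but is not heavy. Since (b) fails, two mates cannot both be heavy. A full light node meets at least three arcs of weight 1.

Suppose a positive arc joins a light node $\sigma$ to a node that is not full. Raise its weight from 1 to 2. If $\sigma$ was full, also lower another arc at $\sigma$ from 1 to 0. This is a shift. So we may assume:

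$(*)$ *Every positive arc at a light node has a full node as its other end.*

Let $H$ be the set of heavy nodes and $L$ the set of full light nodes. By $(*)$, a positive arc with two light ends has both ends in $L$.

If $w(uv)=2$, then $vu$ is positive, and its ends $v^+,u^-$ are the mates of the heavy nodes $v^-,u^+$. Both ends are therefore light, and so they lie in $L$. Thus the mate of every heavy node is in $L$, which gives
$$|H|\le|L| .$$
Also $L\neq\emptyset$. This follows from the inequality when $H\ne\emptyset$. When $H=\emptyset$, any positive arc has two light ends.

Let $Q$ be the subgraph of $B$ formed by the positive arcs that meet $L$. All of them have weight 1. Each node of $L$ has degree at least 3 in $Q$, and by $(*)$ every other node of $Q$ lies in $H$. So $Q$ has at most $|H|\le|L|$ leaves. But a forest with at least one edge has more leaves than nodes of degree at least 3. Hence $Q$ contains a cycle, possibly consisting of two parallel arcs.

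The cycle has even length because $B$ is bipartite. Change its weights alternately to 0 and 2. Every $w(\sigma)$ stays the same, as does $|w|$, so this is a shift. $\square$

Lemmas 2.2 and 2.3 supply the property assumed in Section 2.1, and Theorem 1.1 is proved.

## 3 Lower Bounds

### Integrality Gap

Gabow [3] showed that the gap is at least 5/4. For completeness, here is an instance attaining that value. Take a triangle on $s,t,u$ and a pendant edge $(u,v)$. Let $\mathrm{in}(s)=\mathrm{out}(t)=0$, and let all other bounds be 1. Assigning $1/2$ to each of $st,su,ut,uv,vu$ gives a feasible solution of value $5/2$. A feasible partial orientation has at most two arcs: if it uses $(s,t)$, it can add only $(u,v)$, and otherwise all its arcs touch $u$.

Our proof does not narrow the interval $[5/4,4/3]$. In particular, the rate of four units of weight per oriented edge cannot be improved for arbitrary weightings, as a single edge of type $(2,2)$ shows.

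### Loops

The bound relative to (LP) needs the assumption that there are no loops. Take an edge $(s,t)$ and a loop at $s$, with all bounds 1. Only one edge can be oriented. Yet assigning $1/2$ to $st$, to $ts$ and to one arc of the loop gives a fractional solution of value $3/2$.

## References

[1] M. Cygan and T. Kociumaka, Approximating upper degree-constrained partial orientations, *Proc. APPROX/RANDOM 2015*, LIPIcs 40, doi:10.4230/LIPIcs.APPROX-RANDOM.2015.212. An earlier version is arXiv:1408.6157.

[2] A. Frank and A. Gyárfás, How to orient the edges of a graph?, in *Combinatorics* (Proc. Fifth Hungarian Colloq., Keszthely, 1976), Vol. I, North-Holland, 1978, pp. 353–364.

[3] H.N. Gabow, Upper degree-constrained partial orientations, *Proc. 17th ACM-SIAM Symposium on Discrete Algorithms*, 2006, pp. 554–563.

[4] C.A.J. Hurkens and A. Schrijver, On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems, *SIAM J. Discrete Math.* 2 (1989), pp. 68–72.

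[5] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
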